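# Geometry of Average Rewards under Bounded Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ambiguity of a partially observable Markov decision process is the largest number $k$ of world states consistent with one observation. We study how $k$ governs the computability of the optimal reward per time step, with no assumption on the transitions. For $k\le2$ this value can be approximated to any accuracy in exponential time. For $k=4$ no algorithm can tell value $1$ from value close to $0$. For $k=3$ an approximation algorithm would decide whether nonnegative rational $2\times2$ matrices have joint spectral radius at most one. The positive result rests on invariant families of intervals of beliefs, whose ends are algebraic numbers of degree at most two and controlled height.

## 1 Introduction

How much uncertainty about the world can an agent have before its best long term reward ceases to be computable?

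Montúfar and Rauh [11] measured the uncertainty in a partially observable Markov decision process (POMDP) by the number $k$ of world states that can produce the same sensor value. They proved that an optimal memoryless policy needs at most $k$ actions per observation. They also obtained average rewards as a uniform limit of discounted rewards, assuming that every policy induces an irreducible aperiodic chain. We keep their parameter, drop this assumption, and allow the agent to use memory.

In this generality the optimal discounted rewards still converge [15], and finite memory suffices to approach the limit [4]. However, no algorithm approximates the limit for all POMDPs [9]. Algorithms are known for blind systems under ergodicity conditions [3], and for revealing POMDPs, where the state is disclosed with positive probability at every step [1]. For the special case of reaching a target, they are known for systems with two fixed hidden environments [13], and for posterior-deterministic POMDPs, where a known state never becomes uncertain again [7]. None of these classes contains all POMDPs with $k=2$, or even all POMDPs with two world states.

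We show that $k\le2$ alone makes the value approximable. The numbers of states, actions and observations are arbitrary, as are the transitions and rewards. In contrast, $k=4$ already rules out every nontrivial approximation. To our knowledge both results are new. We do not settle $k=3$, but we show that it contains the stability problem for nonnegative $2\times2$ matrices. That problem is undecidable in high dimension [2], and we know of no algorithm for it in dimension two.

Discounting alone cannot give our time bound: for $k=2$ the discount factor may have to be doubly exponentially close to one (Section 5). Instead we compute exactly the intervals of beliefs within which the agent can move at no cost, and we shortcut this motion.

Several ingredients have precedents. Bounding the value on a closed region by its best exit is standard for fully observed systems [8], and was carried to belief supports in [7]. Our distinction between rigid and active steps resembles one in [13]. Average rewards are reduced to a stopping problem in [1], and described through invariant measures in [14]. Our lower bounds use unbounded ratios of matrix products, as in [2, 5], and detect false counter tests by convexity, as in [6].

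## 2 Optimal Values for POMDPs

As in [11], a POMDP consists of finite sets $W,S,A$ of world states, sensor states and actions, a transition kernel $\alpha(w'|w,a)$, a sensor kernel $\beta(s|w)$, and a reward $R(w,a)$, which we take in $[0,1]$. Put $W_s=\operatorname{supp}\beta(s|\cdot)$, and discard $s$ if this set is empty. The *ambiguity* is $k=\max_s|W_s|$.

A policy chooses $a_t$, possibly at random, from the history $s_0,a_0,\dots,s_t$. For an initial distribution $\mu$, the *value* is
$$\operatorname{val}=\lim_{\gamma\to1}\ \sup_\pi\ (1-\gamma)\,\mathbb E_{\pi,\mu}\sum_{t\ge0}\gamma^tR(w_t,a_t).$$
By [15], this limit always exists and equals $\sup_\pi\liminf_T\frac1T\mathbb E_{\pi,\mu}\sum_{t<T}R(w_t,a_t)$.

All data are rational, of total binary length $n$. The letter $K$ denotes a bound of the form $2^{\operatorname{poly}(n)}$. It may grow from line to line, but it never depends on accuracy parameters.

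**Beliefs.** A belief is a point of the disjoint union $\Omega=\bigsqcup_s\Delta_{W_s}$, written as a row vector. We write $|\cdot|$ for the $\ell_1$ norm. Define $W_s\times W_{s'}$ matrices
$$M^a_{ss'}(w,w')=\alpha(w'|w,a)\,\beta(s'|w'),$$
and let $p\ge1/K$ be the reciprocal of a common denominator of their entries. Under action $a$, a belief $b$ over $s$ earns $r(b,a)=\sum_wb(w)R(w,a)$. It moves to the *successor* $bM^a_{ss'}/|bM^a_{ss'}|$ with probability $|bM^a_{ss'}|$. We extend functions on $\Omega$ to nonnegative vectors by $u(x)=|x|\,u(x/|x|)$ and $u(0)=0$. The expectation of $u$ after one step is then
$$P_au(x)=\sum_{s'}u(xM^a_{ss'}).$$

Call $u\colon\Omega\to[0,1]$ *admissible* if it is convex on each simplex and its extension is nondecreasing in each coordinate. Then $u$ is subadditive and $|u(x)-u(y)|\le|x-y|$. Admissibility is preserved by $P_a$, convex combinations, maxima and pointwise limits. Call $u$ *excessive* if $u\ge P_au$ for all $a$.

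The optimal discounted reward $v_\gamma(b)$ is admissible and satisfies $v_\gamma\ge\gamma P_av_\gamma$. Hence $g=\lim_{\gamma\to1}v_\gamma$ is admissible and excessive. Moreover $\operatorname{val}=\sum_sg(x_s)$, where $x_s(w)=\mu(w)\beta(s|w)$.

**Rigid steps.** Let $k\le2$. A step $(s,a)$ is *rigid* if $|W_s|=2$ and every nonzero $M^a_{ss'}$ is a multiple of a $2\times2$ permutation matrix. All other steps are *active*. Rigid steps only permute the entries of the belief, with probabilities that do not depend on it. They therefore form a fully observed decision process on at most $2|S|$ *positions* $(s,\sigma)$, where $\sigma$ is the accumulated permutation. A *rigid class* is a recurrent class of a deterministic stationary policy of this process.

**Lemma 1.** *Restrict the process of positions to some of its actions and to a set of positions closed under them. Give it a running reward, and allow stopping at every position with a terminal reward. Suppose that none of its rigid classes has positive mean running reward. Then, from each position, the supremum of the expected total reward over policies of finite expected duration is attained by a policy of expected duration at most $K$.*

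*Proof.* This is the usual linear programming argument [12]. The expected state-action counts satisfy the flow equations. The extreme rays of the resulting polyhedron are the stationary flows of rigid classes, so the maximum is attained at a vertex. A vertex is a deterministic stationary policy that stops almost surely. From each position it visits, it stops within $2|S|$ steps with probability at least $p^{2|S|}$. ∎

Active steps make the agent forget its prior. Put $\theta=1-p^2/8$.

**Lemma 2.** *Let $k\le2$, and let $x,y$ be beliefs over the same sensor state with $x\ge cy$, $c>0$. Fix a policy, which may stop. Let $\tau$ be the time just after its $L$-th active step, and let $x_t,y_t$ be the posteriors obtained from $x,y$ along the same history. Then $\mathbb P_x\ge c\,\mathbb P_y$, and*
$$\mathbb E_y\big[\,|x_\tau-y_\tau|;\ \tau<\infty\big]\le\theta^L/c .$$

*Proof.* The first claim follows from linearity in the prior. Put $\omega(M)=\sqrt{|\det M|}$ if $M$ is $2\times2$, and $\omega(M)=0$ otherwise. Then $\sum_{s'}\omega(M^a_{ss'})=1$ for rigid steps. We claim that the sum is at most $\theta$ for active steps.

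We may assume $|W_s|=2$. Let $\rho_{s'},\rho'_{s'}$ be the row sums of $M^a_{ss'}$, so that $\omega(M^a_{ss'})\le\sqrt{\rho_{s'}\rho'_{s'}}$. If $\rho\ne\rho'$, then
$$\sum_{s'}\sqrt{\rho_{s'}\rho'_{s'}}=1-\tfrac12\sum_{s'}\Big(\sqrt{\rho_{s'}}-\sqrt{\rho'_{s'}}\Big)^2\le1-p^2/8 .$$
If $\rho=\rho'$, take a nonzero $M^a_{ss'}$ that is not a multiple of a permutation matrix. It has $\omega\le\sqrt{\rho_{s'}(\rho_{s'}-p)}\le\rho_{s'}-p/2$. This proves the claim.

If $x$ is a point mass, or the history passes through an $s$ with $|W_s|=1$, then $x_\tau=y_\tau$. For any other history $h$ up to time $\tau$, let $M_h$ be the product of its matrices and $\pi(h)$ the product of its action probabilities. Since $\omega$ is multiplicative, the claim gives $\sum_h\pi(h)\omega(M_h)\le\theta^L$. The contribution of $h$ to the expectation is
$$\pi(h)\,\frac{2\,|\det M_h|\,|x_1y_2-x_2y_1|}{|xM_h|}\le\frac{\pi(h)\,\omega(M_h)}{c},$$
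because $|xM_h|\ge2\sqrt{x_1x_2}\,\omega(M_h)$ and $|x_1y_2-x_2y_1|\le x_1x_2/c$. ∎

Recall that the joint spectral radius of a finite set of matrices is $\lim_t\max\|M_1\cdots M_t\|^{1/t}$, with the maximum over all products of $t$ of its members. We can now state the main result.

**Theorem 1.**

1. *For POMDPs of ambiguity at most $2$, the value can be computed up to an additive error $\varepsilon\in(0,1)$ in time $2^{\operatorname{poly}(n)}\,\varepsilon^{-O(|S|)}$.*
2. *An algorithm that distinguishes value $1/2$ from value $1$ for POMDPs of ambiguity $3$ would decide whether a finite set of nonnegative rational $2\times2$ matrices has joint spectral radius at most $1$.*
3. *For each rational $\varepsilon\in(0,1)$, no algorithm distinguishes value $1$ from value at most $\varepsilon$ for POMDPs of ambiguity $4$, even with deterministic sensors.*

Part 1 is proved in Sections 3 and 4, where we assume $k\le2$ throughout. Parts 2 and 3 are proved in Section 5.

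## 3 Stopping Values from Invariant Intervals

Let $f$ be admissible. Suppose that the agent earns nothing while it acts, and receives $f(b)$ if it stops at belief $b$. The value $U=U_f$ of this problem is the increasing limit of
$$U_0=f,\qquad U_{j+1}=\max\{f,\ \max_aP_aU_j\}.$$
It is admissible, and it is the least excessive function above $f$.

A *cell* $X=(s,B)$ is the set of beliefs over $s$ with support exactly $B$. It is either a vertex or an open edge, and there are at most $N=3|S|$ cells. The cells of the successors of $b$ depend only on the action and on the cell of $b$. A *complex* is a closed union of cells.

**Definition 1.** Let $G$ be a complex. An action is *$G$-safe* at $b\in G$ if all resulting successors lie in $G$. A set $H\subseteq G$ is *$G$-invariant* if it is closed, meets each cell in a convex set, and contains the successors of its points under $G$-safe actions. The *hull* $H(G,z)$ is the smallest $G$-invariant set containing $z\in G$.

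The *corners* of a hull $H$ are the vertices it contains and the ends of the intervals in which it meets edges. An *exit* is a pair $(e,a)$ of a corner and an action that is not $G$-safe at $e$. Let $\operatorname{ex}_H(u)$ be the maximum of $f(e)$ over corners and of $P_au(e)$ over exits. A hull is always taken together with its complex.

**Lemma 3.** *Let $H=H(G,z)$.*

*(a) $U\le\operatorname{ex}_H(U)$ on $H$.*

*(b) If $z$ minimizes $U$ on $G$, then $U$ is constant on $H$.*

*(c) The set of cells met by $H$ depends on $z$ only through its cell.*

*Proof.* (a) We bound $U_j$ on $H$ by induction. By convexity it suffices to treat a corner $e$. The terms $f(e)$, and $P_aU_j(e)\le P_aU(e)$ for an exit, are bounded by definition. A safe action keeps the belief in $H$, where the induction hypothesis applies.

(b) Since $U$ is continuous, convex and excessive, its minimizers on $G$ form a $G$-invariant set.

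(c) Give each edge the coordinate $\log(b_1/b_2)$. A nonnegative matrix sends two points of an edge to the same cell, and it does not increase their distance in this coordinate. Hence enlarging every interval of $H$ by the same distance on both sides gives a $G$-invariant set that meets the same cells. A large enough enlargement contains any prescribed point $z'$ of the cell of $z$, and so contains $H(G,z')$. Now exchange $z$ and $z'$. ∎

**Lemma 4.** *Let $z$ be rational, of bit length polynomial in $n$. Each coordinate of each corner of $H(G,z)$ is a root of a nonzero integer polynomial of degree at most two with coefficients bounded by $K$. In particular, nonzero coordinates of corners are at least $1/K$, and $H(G,z)$ is computable in time $K$.*

*Proof.* Write $H=H(G,z)$. Call a belief *basic* if it is $z$, a vertex, or a normalized row of some $M^a_{ss'}$. Successors of vertices are basic, as are successors under matrices of rank one. Every other transition is a strictly monotone Möbius map $\phi$ from an edge into an edge.

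Form a graph whose nodes are the left and right ends of the intervals of $H$. These count as two nodes even if the interval is a point. Consider a safe transition $\phi$ from $X$ to $X'$. It pairs each end in $X$ with the end in $X'$ on the same side if $\phi$ is increasing, and on the opposite side otherwise. Draw an arrow between paired ends if $\phi$ maps the first onto the second. Call a node a *source* if it is basic, or lies on a simple cycle whose maps do not compose to the identity.

We claim that every node is reachable from a source. Otherwise the unreachable nodes contain a strongly connected component $\Gamma$ that receives no arrow from outside. Its nodes are not basic, and all its closed walks compose to the identity. Move one node of $\Gamma$ slightly inwards, and transport this motion along the arrows. This consistently moves all nodes of $\Gamma$ inwards. In each affected edge, delete the points of $H$ beyond the moved ends, which may empty an interval.

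For a small motion no basic point is deleted. Nor does a safe $\phi$ map a remaining point beyond a moved end. Indeed, if $\phi$ gives an arrow into that end, the paired end has moved with it. If not, the image of the paired end lies strictly on the inner side. We have obtained a smaller $G$-invariant set containing $z$, a contradiction.

So every end is the image, under at most $2|S|$ transitions, of a basic point or of a fixed point of a nonidentity composition of at most $2|S|$ transitions. This gives the polynomials, and Cauchy's root bound gives the lower bound on coordinates. There are at most $K$ sets with corners of this form. We test each for invariance and take the smallest invariant one containing $z$. ∎

The next lemma says that a target which cannot be reached with probability arbitrarily close to one is missed by a definite margin. For a complex $F$, define the admissible function
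$$f_F(b)=\max\{b(B):(s,B)\subseteq F\}\qquad(b\in\Delta_{W_s},\ \max\emptyset=0),$$
and let $\psi_F=U_{f_F}$. Note that $\psi_F=1$ on $F$.

**Lemma 5.** *For each cell $X=(s,B)$, either $\psi_F=1$ on $X$, or every nonnegative vector $x$ over $s$ with support $B$ satisfies*
$$|x|-\psi_F(x)\ge\min_{w\in B}x(w)/K.$$

*Proof.* The loss $\ell(x)=|x|-\psi_F(x)$ is nonnegative and superadditive, hence monotone. So $\ell(x)\ge\min_{w\in B}x(w)\cdot\ell(c_X)$, where $c_X$ is the barycenter of $X$.

Start with $G=\Omega$ and $\lambda=1$. We shrink $G$, maintaining $\ell(c_X)\ge\lambda$ for the cells outside it. Suppose that $H(G,c_X)$ misses $F$ for some cell $X\subseteq G$. By Lemma 4, its corners satisfy $f_F(e)\le1-1/K$. Each exit produces a vector $eM^a_{ss'}$ whose cell is outside $G$ and whose nonzero entries are at least $p/K$. Thus $P_a\psi_F(e)\le1-\lambda p/K$. By Lemma 3(a), $\ell(c_X)\ge\lambda p/K$. Remove $X$ from $G$, together with the adjacent edge if $X$ is a vertex of one, and replace $\lambda$ by $\lambda p/(2K)$.

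After at most $N$ removals, $\lambda\ge2^{-\operatorname{poly}(n)}$ and every remaining $H(G,c_X)$ meets $F$. If $G\neq\emptyset$, let $z$ minimize $\psi_F$ on $G$. By Lemma 3(c), $H(G,z)$ meets $F$. By Lemma 3(b), $\psi_F(z)=1$. So $\psi_F=1$ on $G$. ∎

We next produce an explicit list of starting points for hulls.

**Definition 2.** A *component* $C$ consists of a nonempty set of cells, a nonempty set of allowed actions for each, and an update rule. For each of these cells, each allowed action and each successor cell, the rule designates a cell of $C$ whose closure contains that successor cell. We require that choosing allowed actions uniformly gives an irreducible Markov chain on the pairs $(X,w)$ with $X=(s,B)$ in $C$ and $w\in B$.

There are at most $K$ components. Each is a POMDP of ambiguity at most two, with its cells as sensor states, and an agent can simulate it by tracking the designated cell. Its belief space $\Omega_C$ is the disjoint union of the closures of its cells. Its rigid steps are rigid steps of the original POMDP, and Lemmas 1 and 2 apply to it.

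Let $\zeta$ be the stationary distribution of the chain. Put $\zeta_X=\zeta(X,\cdot)$ and $z_X=\zeta_X/|\zeta_X|\in X$. By Cramer's rule, $\zeta$ has polynomial bit length, so its entries are at least $1/K$.

**Lemma 6.** *Let $u$ be admissible on $\Omega_C$ and $\eta\in[0,1]$. If $u\ge P_au-\eta$ for all allowed actions, then $u(z_X)\le\min_{\Omega_C}u+K\sqrt\eta$ for all cells $X$ of $C$.*

*Proof.* Start at a minimizer and choose allowed actions uniformly. Let $\zeta^T$ be the average of the first $T$ distributions of $(X,w)$, and let $P$ be the transition matrix. Subadditivity gives $\min u\ge\sum_Xu(\zeta^T_X)-\eta T$. Also $|\zeta^T(I-P)|\le2/T$, so Cramer's rule gives $|\zeta^T-\zeta|\le K/T$. Hence
$$\sum_X|\zeta_X|\,\big(u(z_X)-\min u\big)\le\eta T+K/T.$$
Take $T=\lceil\eta^{-1/2}\rceil$, or let $T\to\infty$ if $\eta=0$. ∎

The *seeds* are the vertices and the points $z_X$ of all components. Let $G_\kappa$ be the complex formed by the cells on which $U\ge\kappa$. If a seed $z$ minimizes $U$ on its own cell and $\kappa=U(z)$, we call $H(G_\kappa,z)$ a *plateau of level $\kappa$*. By Lemma 3(b), $U=\kappa$ on it. Every vertex lies on a plateau, and there are at most $N$ levels. Let $\Lambda_\delta$ be the set of beliefs within distance $\delta$ of a plateau, with distances taken inside each simplex.

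A *round* is a sequence of rigid steps of finite expected length, followed either by stopping or by one active step.

**Lemma 7.** *Let $0<\delta<1$. Start outside $\Lambda_\delta$ and play rounds according to any policy. The expected number of rounds until the policy stops or a round ends in $\Lambda_\delta$ is at most $T_\delta=(K/\delta)^{O(|S|)}$.*

*Proof.* Put $c=\delta/2$, and choose $L\le K/\delta^2$ with $\theta^L\le c\delta/2$. *Success* means stopping, or being in $\Lambda_\delta$ just after an active step. Call a belief *interior* if it has two entries, both at least $c$. Beliefs outside $\Lambda_\delta$ are interior, and rigid steps preserve this property. So an interior belief remains interior until success.

Let $q_j=(pc^2/2)^j$. We construct sets $D_j$ of $j$ edges, starting with $D_0=\emptyset$, with the following property. From any interior belief in $D_j$, any policy that almost surely has no infinite run of rigid steps succeeds, using at most $jL$ active steps, with probability at least $q_j$. Once $D_j$ contains all edges, the lemma follows by repetition.

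Let $\mathcal N\ne\emptyset$ be the set of edges outside $D_j$. Call an action at such an edge *inner* if all successor cells are in $\mathcal N$. Suppose that another action is used at an interior belief. With probability at least $pc$ it leads to a vertex or into $D_j$. The new belief is then interior, or success has occurred. So success follows, within $jL$ further active steps, with probability at least $pcq_j$. In particular, an edge with no inner action can be added to $D_j$.

Otherwise, choosing inner actions uniformly gives a Markov chain on the pairs $(s,w)$ over the edges in $\mathcal N$. A recurrent class $\Gamma$ of this chain defines a component, whose cells are $(s,\{w:(s,w)\in\Gamma\})$ for the $s$ occurring in $\Gamma$. Take one of these cells $X$, over $s$ say, and put $y=z_X$ and $\kappa=U(y)$. By Lemma 6 with $\eta=0$, all cells of the component lie in $G_\kappa$. Thus $H(G_\kappa,y)$ is a plateau, and $y_t$ stays on it while only inner actions are used.

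Let $b$ be an interior belief over $s$, so that $b\ge cy$. Run the given policy until it stops, selects an action that is not inner, or completes $L$ active steps. By Lemma 2 and Markov's inequality, the $\mathbb P_y$-probability of the last outcome together with $|b_\tau-y_\tau|>\delta$ is at most $1/2$. Hence, with $\mathbb P_b$-probability at least $c/2$, the policy succeeds or selects an action that is not inner at an interior belief. Its probability of success is at least $(c/2)pcq_j=q_{j+1}$, and we add the edge over $s$ to $D_j$. ∎

**Proposition 1.** *The function $U_f$ can be computed up to a uniform error $\varepsilon$ in time $(K/\varepsilon)^{O(|S|)}$, given evaluations of $f$ to accuracy $(\varepsilon/K)^{O(|S|)}$.*

*Proof.* Let $\mathcal Tu(b)$ be the best expected payoff of one round from $b$, where stopping pays $f$ and an active step is followed by the payoff $u$. The optimum is attained, by Lemma 1. Since $U$ is excessive, $\mathcal TU\le U$. It follows that $\mathcal TU$ is itself excessive and above $f$, so $\mathcal TU=U$. Define
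$$u_0=1,\qquad u_{j+1}(b)=\min\Big\{\mathcal Tu_j(b),\ \min_H\big(\operatorname{ex}_H(u_j)+\operatorname{dist}(b,H)\big)\Big\}.\tag{1}$$
Here $H$ ranges over the hulls $H(G,z)$ that meet the simplex of $b$, for all complexes $G$ and seeds $z\in G$. The iteration does not need to know which hulls are plateaus. By Lemma 3(a) and induction, $U\le u_j\le1$.

*An auxiliary process.* Fix $\delta$ and $J$. We define a process of at most $J$ moves, after which it is stopped by force. Suppose that it is at $b$ with $j+1$ moves left.

- If $b\notin\Lambda_\delta$, it plays a round attaining $\mathcal Tu_j(b)$.
- If $b\in\Lambda_\delta$, it *jumps*: it selects a plateau $H$ within distance $\delta$, and a term attaining $\operatorname{ex}_H(u_j)$. If this term is $f(e)$, it stops. If it is $P_au_j(e)$, it moves to $e$ and plays $a$.

Write $d_j=u_j-U$, with $d_j=0$ after a voluntary stop. A round gives $d_{j+1}(b)\le\mathbb E\,d_j(b')$, where $b'$ is the next belief. A jump gives the same inequality with an extra $2\delta$, because $U(b)\ge U(e)-\delta$ and $U(e)\ge\max\{f(e),P_aU(e)\}$. Therefore
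$$d_J(b)\le\mathbb P(\text{all $J$ moves are made})+2\delta\,\mathbb E[\text{number of jumps}].\tag{2}$$

*Counting jumps.* Consider a jump of level $\kappa$ through an exit $(e,a)$, and put $\psi=\psi_{G_\kappa}$. Monotonicity of $U$ gives $U\ge\kappa f_{G_\kappa}$, and hence $U\ge\kappa\psi$. So $\psi$ is not identically one on any cell outside $G_\kappa$. The exit has a successor in such a cell. Lemmas 4 and 5 thus give $P_a\psi(e)\le1-1/K_1$, for a fixed $K_1=2^{\operatorname{poly}(n)}$.

Until the next jump, $\psi(b_t)$ is a supermartingale. A jump of level at least $\kappa$ starts within distance $\delta$ of $G_\kappa$, where $\psi\ge1-\delta$. For $\delta\le1/(2K_1)$, the probability that there is a next jump and that its level is at least $\kappa$ is therefore at most
$$\frac{1-1/K_1}{1-\delta}\le1-\frac1{2K_1}.$$
There are at most $N$ levels. So each jump is followed by fewer than $N$ further jumps with conditional probability at least $(2K_1)^{-N}$. The expected number of jumps is at most $K_2=N(2K_1)^N$, *independently of $\delta$*.

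By Lemma 7, the expected number of moves is at most $K_2+(K_2+1)T_\delta$. Take $\delta=\varepsilon/(8K_2)$. Then (2) and Markov's inequality give $d_J\le\varepsilon/2$ for an explicit $J=(K/\varepsilon)^{O(|S|)}$.

*Evaluation.* Each hull term in (1) is $1$-Lipschitz on its simplex and bounded by $3$, so its homogeneous extension is $5$-Lipschitz. This property is preserved by $P_a$, $\mathcal T$ and minima, and so it holds for every $u_j$. The iteration is also nonexpansive in the supremum norm. We run it on a uniform grid of mesh $h$, rounding beliefs and values to accuracy $h$, which adds an error $O(h)$ per iteration. At a grid point, $\mathcal T$ is a linear program over positions. The hulls number at most $K$ and are computed by Lemma 4. Taking $h$ to be a small multiple of $\varepsilon/J$ completes the proof. ∎

## 4 Average Rewards from Stopping Values

We now choose $f$ so that $U_f$ is close to $g$. Stopping will stand for committing to one of two kinds of behavior forever. Fix $\eta\in(0,1)$ and put $\gamma=1-\eta$.

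For $b$ over $s$, let $\varphi(b)$ be the largest mean reward of a rigid class containing the position $(s,\mathrm{id})$, when this position carries the belief $b$. Put $\varphi(b)=0$ if there is no such class. Then $\varphi$ is a maximum of at most $K$ linear forms with coefficients in $[0,1]$, and $\varphi\le g$.

For a component $C$, let $u_C$ be its optimal normalized $\gamma$-discounted reward, and let $m_C=\min_{\Omega_C}u_C$. Optimal actions satisfy
$$r=u_C+\frac\gamma\eta\,(u_C-P_au_C).$$
The last term telescopes in expectation, so these actions earn at least $m_C$ per time step in the long run. Hence $g\ge m_C$ on the complex $F_C$ formed by the closures of the cells of $C$. By monotonicity, $g\ge m_Cf_{F_C}$. Set
$$f=\max\Big\{\varphi,\ \max_Cm_Cf_{F_C}\Big\},\qquad U=U_f .$$
Then $f$ is admissible and $f\le g$. Since $g$ is excessive, $U\le g$.

**Lemma 8.** *Let $C$ be a component and $\kappa=\min_{\Omega_C}U$. If $b\in\Omega_C$ and $U(b)=\kappa$, then $u_C(b)\le\kappa+K\sqrt\eta$.*

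*Proof.* We work in the POMDP $C$. Note that $\kappa\ge m_C$, and put $h=u_C-m_C\ge0$. Let $L=\lceil\eta^{-1/2}\rceil$, so that $\theta^L\le K\sqrt\eta$. Run an optimal discounted policy from $b$, and let $\tau$ be the time just after its $L$-th active step. Then
$$u_C(b)-\kappa\le\eta\,\mathbb E_b\sum_{t<\tau}\gamma^t\big(r(b_t,a_t)-\kappa\big)+\mathbb E_b[h(b_\tau);\tau<\infty].\tag{3}$$

Since $U$ is excessive, allowed actions preserve the set where $U=\kappa$. On this set $\varphi\le\kappa$. So Lemma 1 applies to each run of rigid steps, with running reward $r-\kappa$ and terminal reward zero. Here we read discounting as stopping with probability $\eta$ after each step. Each run contributes at most $K$ to the expected sum, and each active step at most $1$. The first term of (3) is thus at most $\eta LK$.

Let $X$ be the cell of $C$ whose closed copy contains $b$, and let $z=z_X$, so that $z\ge b/K$. Lemma 2 gives
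$$\mathbb E_b[h(b_\tau);\tau<\infty]\le K\,\mathbb E_z[h(z_\tau);\tau<\infty]+K\theta^L.$$
For every allowed action, $h\ge P_ah-\eta$. Apply Lemma 1 with running reward zero and terminal reward $h$. It shows that a run of rigid steps, however long, raises the expectation of $h$ by at most $\eta K$. Runs that may be infinite are covered by truncation, since $h\ge0$ and infinite runs are counted as zero. An active step raises the expectation by at most $\eta$. Therefore
$$\mathbb E_z[h(z_\tau);\tau<\infty]\le h(z)+\eta LK.$$
Finally, $h(z)\le K\sqrt\eta$ by Lemma 6. ∎

*Proof of Theorem 1, part 1.* We show that $g\le U+K\sqrt\eta$.

Fix a belief $b^*$. Take the normalized occupation measures on $\Omega\times A$ of optimal discounted policies from $b^*$, with discount factors tending to one, and let $\nu$ be a weak limit point. Then
$$\int r\,d\nu=g(b^*),\qquad\int U\,d\nu\le U(b^*),\qquad\int(P_au-u)\,d\nu=0$$
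for all continuous $u$. By the last identity, $\nu$ is the marginal of a stationary process $(b_t,a_t)$ driven by the policy $\nu(a|b)$. By ergodic decomposition, it suffices to prove
$$\int r\,d\nu\le\int U\,d\nu+K\sqrt\eta\tag{4}$$
when this process is ergodic.

A bounded stationary supermartingale is a martingale with constant second moment, so it is constant in time. By ergodicity, $U(b_t)$ therefore equals a constant $\kappa$ almost surely.

*Case 1: almost surely all steps are rigid.* The unordered pair of entries of $b_t$ is then constant, and $\nu$ is a stationary flow on positions. If the two entries are equal, we split its weight equally between the two permutations. Such a flow is a mixture of rigid classes. Each class has mean reward at most $\varphi(b)\le U(b)=\kappa$, where $b$ is any of its beliefs. This gives (4).

*Case 2: almost surely there are infinitely many active steps.* Let $C$ consist of the cells and the actions at them that have positive $\nu$-probability, with the actual successor cells designated. We first check that its chain on pairs $(X,w)$ is irreducible.

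Drawing $w$ from $b$ turns $\nu$ into a stationary flow that is positive on exactly the transitions of this chain. So all pairs are recurrent. Suppose that $\Gamma$ is one of several recurrent classes. Both $\Gamma$ and its complement are closed, so the weight that $b_t$ gives to $\Gamma$ is a stationary martingale. It is therefore a constant $q\in(0,1)$. Every cell of $C$ is then an edge with exactly one state in $\Gamma$. Every nonzero matrix that occurs preserves membership in $\Gamma$ and preserves the weights $(q,1-q)$. It is thus a multiple of a permutation matrix, contrary to the assumption of this case. Hence $C$ is a component.

Next we show that $\kappa=\min_{\Omega_C}U$. Let $y$ lie in the closure of a cell $X$ of $C$. Choose $b\in X$ from which the process almost surely keeps $U=\kappa$ and makes infinitely many active steps. We have $b\ge cy$ for some $c>0$, so the same holds for $b_t$ under $\mathbb P_y$. By Lemma 2,
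$$U(y)\ge\mathbb E_yU(y_\tau)\ge\kappa-\theta^L/c\qquad\text{for every }L.$$
Thus $U(y)\ge\kappa$, as required.

Integrating $u_C\ge\eta r+\gamma P_au_C$ against $\nu$ gives $\int r\,d\nu\le\int u_C\,d\nu$. Lemma 8 now gives (4).

To compute the value, choose $\eta$ of order $(\varepsilon/K)^2$, so that $0\le g-U\le\varepsilon/2$. The function $\varphi$ is found by enumerating rigid classes. Each $m_C$ is found by discounted value iteration on a grid, in time polynomial in $K$, $1/\eta$ and the inverse accuracy. Proposition 1 then yields $U$ up to $\varepsilon/2$ in the stated time. ∎

**Corollary 1.** *For ambiguity at most two, an $\varepsilon$-optimal finite memory policy is computable. Moreover, one can decide in exponential time whether a given set of world states can be reached with probability arbitrarily close to one.*

*Proof.* By [4], every POMDP has deterministic finite memory policies whose average reward is arbitrarily close to its value. Compute the value up to $\varepsilon/3$. Then enumerate and evaluate such policies until one earns at least this estimate minus $2\varepsilon/3$.

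For the second claim, make the targets absorbing, and let $F$ consist of the beliefs supported on them. The optimal probability is $\sum_s\psi_F(x_s)$. By Lemma 5 it is either $1$ or at most $1-1/K$, and Proposition 1 distinguishes these cases. ∎

**Remark 1.** We have no matching lower bound on the running time for $k=2$.

## 5 Examples

All our examples come from one construction. Take a finite directed graph with a start node $q_0$, whose arcs $e$ carry nonnegative rational $k\times k$ matrices $M_e$. Fix a rational distribution $x$ on the $k$ indices, and disjoint sets $I_+,I_-$ of indices. Choose a rational $c>0$ such that all row sums of all $cM_e$ are at most $1/2$.

The world states are the pairs $(q,i)$, of which the sensor shows only $q$, and three fully observed states *reset*, *win* and *lose*. The process starts at *reset*, which always leads to $(q_0,i)$ with $i$ drawn from $x$. At $(q,i)$ the actions work as follows.

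- An arc $e$ from $q$ to $q'$ leads to $(q',j)$ with probability $cM_e(i,j)$, and to *reset* with the remaining probability.
- At $q_0$, the action *bet* leads to *win* if $i\in I_+$, to *lose* if $i\in I_-$, and to *reset* otherwise.
- Every other action leads to *reset*.

The states *win* and *lose* are absorbing. The reward is $1$ at *win* and $0$ elsewhere. The sensor is deterministic, and the ambiguity is $k$.

**Lemma 9.** *The value is the supremum of $y(I_+)/y(I_+\cup I_-)$ over the vectors $y=xM_{e_1}\cdots M_{e_t}$ with $y(I_+\cup I_-)>0$, where $e_1,\dots,e_t$ is a possibly empty closed walk at $q_0$.*

*Proof.* The agent can attempt a fixed walk followed by *bet*, starting again after each reset. It is absorbed almost surely, and it wins with the stated ratio. Conversely, at every bet the belief is proportional to $xM_{e_1}\cdots M_{e_t}$ for the walk since the last reset. Summing over bets, the probability of winning is at most the supremum times the probability of absorption. ∎

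**Ambiguity two.** Take one loop with matrix $\operatorname{diag}(\lambda,1)$, and let $x=(\frac12,\frac12)$, $I_+=\{1\}$, $I_-=\{2\}$. This POMDP is neither revealing nor posterior-deterministic. Its value is $1/2$ for $0<\lambda\le1$ and $1$ for $\lambda>1$. So whether the value is one depends on more than the supports of the kernels.

For $\lambda=1+2^{-m}$, a winning chance above $2/3$ requires more than $2^{m-1}$ consecutive steps without reset. Summing over the possible starting times of such a run, the discounted value is at most
$$\frac23+\frac{2^{-2^{m-1}}}{1-\gamma}.$$
Discounting therefore needs a doubly exponential horizon to come near the value.

**Ambiguity three.** *Proof of Theorem 1, part 2.* Let $\mathcal M$ be a finite set of nonnegative rational $2\times2$ matrices, with joint spectral radius $\varrho$. If all are upper triangular, or all are lower triangular, then $\varrho$ is the largest diagonal entry. Assume that neither holds.

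If some product has $(1,1)$ entry above $1$, its powers show that $\varrho>1$ and that these entries are unbounded. Suppose instead that all products have $(1,1)$ entry at most $1$. For all $i,j$ there are $M,M'\in\mathcal M\cup\{I\}$ with $M_{1i}M'_{j1}>0$. Every product $Q$ satisfies $M_{1i}Q_{ij}M'_{j1}\le(MQM')_{11}\le1$. So the products are bounded, and $\varrho\le1$.

Take one node, with a loop $\operatorname{diag}(M,1)$ for each $M\in\mathcal M$. Let $x=(\frac12,0,\frac12)$, $I_+=\{1\}$ and $I_-=\{3\}$. By Lemma 9, the value is $1/2$ if $\varrho\le1$, and $1$ otherwise. ∎

**Ambiguity four.** *Proof of Theorem 1, part 3.* Consider nondeterministic automata with two integer counters $c_1,c_2$, initially zero. Each arc adds $\pm1$ to a counter or asserts that a counter is zero. A run is *valid* if all its assertions are true. It is undecidable whether a valid run leads from the start node $q_0$ to a given node $q_f$.

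This follows from Minsky's simulation [10], which stores two registers $u,v$ as $c_1=2^u3^v$. Tests for nonzero counters are not needed. A loop $(c_1,c_2)\mapsto(c_1-d,c_2+d')$ followed by the assertion $c_1=0$ checks divisibility by $d$ and multiplies by $d'/d$. A second loop moves the result back. To certify that $d$ does not divide $c_1$, first move a guessed remainder between $1$ and $d-1$ to $c_2$, and then use $d'=d$.

We may assume that no arc enters $q_0$, that none leaves $q_f$, and that valid runs empty both counters before reaching $q_f$. Add a return arc from $q_f$ to $q_0$. The arcs act linearly on vectors $y=(y_0,y_1,y_2,y_3)$:

- Adding $\pm1$ to $c_i$ multiplies $y_i$ by $8^{\pm1}$ and $y_3$ by $2^{\pm1}$.
- Asserting $c_i=0$ replaces $y_0$ and $y_i$ by their mean.
- The return arc replaces $y_0,y_1,y_2$ by their mean and multiplies $y_3$ by $5/4$.

Let $x=(\frac{1-\varepsilon}3,\frac{1-\varepsilon}3,\frac{1-\varepsilon}3,\varepsilon)$, $I_+=\{3\}$ and $I_-=\{0,1,2\}$. At every visit to $q_0$ we have $y_0=y_1=y_2$. From there on, $y_i/y_0=8^{c_i}$ for $i=1,2$ as long as all assertions are true.

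If a valid run to $q_f$ exists, following it and returning multiplies $y_3/y_0$ by $5/4$. This can be repeated, so the value is $1$ by Lemma 9.

Otherwise, consider
$$\Pi=y_0y_1y_2/y_3^3.$$
Counter updates preserve $\Pi$. Taking means never decreases it, by the inequality of arithmetic and geometric means. Every passage from $q_0$ to $q_f$ contains a first false assertion. There $t=y_i/y_0$ satisfies $t\ge8$ or $t\le1/8$, so $\Pi$ is multiplied by
$$\frac{(1+t)^2}{4t}\ge\frac{81}{32}.$$
The return arc divides $\Pi$ by at most $125/64$, which is less than $81/32$. Hence $y_3/y_0$ never exceeds its initial value at $q_0$. By Lemma 9, the value is at most $\varepsilon$. ∎

**Remark 2.** For ambiguity four, no computable function of the POMDP bounds the memory needed to come within $1/4$ of the value. Nor can one compute a discount factor whose optimal reward is within $1/4$ of the value. Either would give an approximation algorithm, contradicting part 3.
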